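# Provable Recovery of LoRA Model Trees with Hidden Ancestors

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuned models form family trees, and many members of these trees are never released. Existing methods for recovering such a tree from weights are empirical and connect only the released models. We determine exactly when the tree and the weights of its hidden members can be recovered, provided each fine-tuning step adds a generic matrix of rank at most $r$ to a $d\times d$ layer. If every hidden model has at least two children, recovery is possible if and only if $d>4r$. A polynomial-time algorithm attains this threshold on trees of any size and depth, without knowing the ranks. At $d=4r$, for even $r$, superexponentially many trees become indistinguishable. When hidden models have at least $b$ children, the exact threshold is $d\ge 3r$ for $b=3$ and $b(1-r/d)^2>1$, with $d>r$, for $b\ge4$. As a special case, we obtain the exact number of merged LoRA models that determine their base model.

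## 1 Introduction

A pretrained model is often fine-tuned many times, and the results are fine-tuned in turn. The resulting *model tree* records which models inherit a license, a training set or a vulnerability. Since this record is often missing, Horwitz, Shul and Hoshen [HSH25] posed *model tree heritage recovery*: reconstruct the tree from the weights alone.

Their method selects edges among the available models. However, a base model or an intermediate checkpoint may be private. Inferring missing models and intermediate states is put forward as an open challenge in [HKK+25]. Its simplest instance is *pre-fine-tuning weight recovery* [HKH24], in which one hidden base model has several released children. There the question is also one of security, because the hidden model may have been withheld on purpose.

We study these problems for Low-Rank Adaptation (LoRA) [HSW+22]. Our starting point comes from meta-learning. Block, Srinivasan, Collins, Mokhtari and Shakkottai [BSC+24] showed that three tasks determine a shared matrix when each task adds a generic positive semidefinite adapter of rank $r\le d/3$. Their argument cancels the shared matrix by taking differences, then isolates each adapter by intersecting sums of column spaces. We use this idea to compute a hidden vertex of a tree from its relatives, and then treat that vertex as observed.

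**Contributions.** Let the layer width be $d$, let all updates have rank at most $r$, and let every hidden model have at least $b$ children.

- We give an algorithm that recovers the undirected tree and its hidden weights from $n$ released models in $O(n^4d^4)$ arithmetic operations. It succeeds if $d>4r$ for $b=2$, if $d\ge3r$ for $b=3$, and if $d>2r$ for $b\ge4$ (Theorem 3.1). In contrast, methods based on pairwise rank distances need $d=\Omega(r\log n)$ (Proposition 1).

- For $b\ge4$ and $d>r$, we show that recovery is information-theoretically possible whenever $b(1-r/d)^2>1$ (Theorem 3.2).

- We prove matching converses, which decide recoverability for every triple $(b,r,d)$ (Theorem 3.3). For $b=2$ and even $r$, the shape of the tree is lost at the same threshold as the hidden weights (Theorem 3.4).

We know of no earlier recovery guarantee for LoRA model trees with hidden intermediate models. All proofs are in Appendix A.

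### 1.1 Related Work

For LoRA models, [HSH25] computes a directed minimum spanning tree using ranks of weight differences. Yu and Wang [YW25] detect parent–child pairs within a given collection. Ogawa et al. [OYNS26] recover trees from log-likelihoods and assume that no intermediate model is unobserved. Spectral DeTuning [HKH24] estimates a single hidden base model by alternating minimization. These works are empirical.

The closest theorem is the three-task result of [BSC+24], which in our language concerns a star with positive semidefinite updates. Our triple rule is their argument, written for asymmetric updates. Applied to the leaves of a complete binary tree, it requires $d\ge5r$. To reach $d>4r$, we iterate the argument on four models at once.

Our use of short distances and quartets follows phylogenetics [Bun74, ESSW99], as does the strategy of reconstructing ancestors in order to see further up the tree [Mos04, DMR11]. The dimension count in Lemma 2 is in the style of Schofield [Sch92], and Lemma 9 uses the classical normal form for four subspaces [GP70]. Theorem 3.2 reads parameters from the normal space of the model, an idea from rigidity theory [Con05] and tensor identifiability [CO12].

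**Notation.** We write $[n]=\{1,\dots,n\}$, and $\operatorname{im}$ and $\ker$ for image and kernel. For subspaces $U,V$, the space $U\otimes V$ consists of the matrices with columns in $U$ and rows in $V$. Between matrices, $\otimes$ is the Kronecker product. If $R$ has column space $U$ and row space $V$, the tangent space at $R$ to the matrices of the same rank is
$$\operatorname{Tan}(R)=U\otimes\mathbb R^d+\mathbb R^d\otimes V .$$
Its annihilator under the pairing $\operatorname{tr}(Y^\top Z)$ is $U^\perp\otimes V^\perp$. *Generic* means outside a proper algebraic subset.

## 2 Model Trees and Recovery Schemes

We first describe the model and the distance-based approach. We then give an algorithm that fills in hidden models before it chooses edges.

### 2.1 LoRA Trees and Distance-Based Recovery

Consider a finite rooted tree in which $n$ vertices are *released* and the rest are *hidden*. Each edge $e$ has a rank $r_e\ge1$, and each vertex $v$ has weights $W_v\in\mathbb R^{d\times d}$. Along an edge $e$ from parent $u$ to child $v$,
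$$W_v=W_u+B_eA_e^\top,\qquad B_e,A_e\in\mathbb R^{d\times r_e}.\tag{1}$$
The learner sees only the merged weights of the released vertices. For $b\ge2$, let $\mathfrak T(b,r)$ be the class of trees in which all $r_e\le r$ and every hidden vertex has at least $b$ children. Released vertices may have any number of children.

Two features cannot be read from (1). Reversing an edge only changes the sign of a factor, so directions are not identifiable. A hidden vertex with exactly two neighbors is also not identifiable, since mixing the columns of its two adapters moves it while fixing both neighbors. The target is therefore the *reduced tree*: we forget directions, and if the root is hidden and has exactly two children, we replace it by an edge between them.

The *rank distance* used in [HSH25] is $\rho(u,v)=\operatorname{rank}(W_u-W_v)$. We call a method *distance-based* if it uses only the values of $\rho$ on pairs of released vertices.

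### 2.2 Ancestor Completion

The algorithm keeps a pool of matrices, initially the released ones. It applies the two rules below to all ordered triples and quadruples of distinct pool members until no new matrix appears. It then returns the pool and its minimum spanning tree under rank distance.

Write $\rho_{ij}=\operatorname{rank}(M_i-M_j)$. A rule is applied only if every $\rho_{ij}<d$. Each rule finds subspaces $\hat U_1,\hat U_2$ and adds the matrix
$$M_1-\Pi(M_1-M_2)\tag{2}$$
to the pool, where $\Pi$ projects $\hat U_1\oplus\hat U_2$ onto $\hat U_1$ along $\hat U_2$.

**Triple rule.** If $\rho_{12}+\rho_{13}+\rho_{23}\le2d$, take
$$\hat U_i=\operatorname{im}(M_1-M_2)\cap\operatorname{im}(M_i-M_3),\qquad i=1,2.$$

**Quartet rule.** Suppose $\rho_{13}+\rho_{24}=\rho_{14}+\rho_{23}$. Define $\ell_1,\dots,\ell_4$ and $s$ by
$$\rho_{12}=\ell_1+\ell_2,\qquad\rho_{34}=\ell_3+\ell_4,\qquad\rho_{ij}=\ell_i+s+\ell_j\quad(i\le2<j).$$
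If $s+2\max_i\ell_i<d$, start from $\hat U_1=\dots=\hat U_4=\{0\}$ and repeat the following step until nothing changes. For each $(i,j)\in\{(1,3),(2,4)\}$, find a basis of solutions of the linear system
$$(M_i-M_j)x=a-a',\qquad x\in\mathbb R^d,\ a\in\hat U_i,\ a'\in\hat U_j.\tag{3}$$
For each basis solution and each $l\in[4]$, enlarge $\hat U_l$ by the vector $(M_l-M_i)x+a$.

A solution of (3) reveals the action of a hidden model on one vector $x$. This exposes new directions in the column spaces of the other two adapters, which in turn give (3) more solutions.

## 3 Main Results

Call a law of the weights *admissible* if the factors $(B_e,A_e)_e$ have a joint Lebesgue density. The factors may be dependent and differently scaled, and the root weights are unrestricted.

We say that $\mathfrak T(b,r)$ is *recoverable at width $d$* if one estimator returns the reduced tree and the weights of all its vertices with probability one, for every tree in the class and every admissible law. We will show that this holds exactly when
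$$\begin{cases}d>4r,&b=2,\\ d\ge3r,&b=3,\\ d>r\ \text{ and }\ b(d-r)^2>d^2,&b\ge4.\end{cases}\tag{4}$$

**Remark 3.1.** The positive results extend to $d_1\times d_2$ layers with $d=\min\{d_1,d_2\}$. Each $d\times d$ submatrix is an admissible instance on the same tree, so we can recover the layer block by block.

### 3.1 Negative Results for Distance-Based Recovery

Rank distances saturate at $d$, so they lose the upper levels of a deep tree.

**Proposition 1.** *Consider complete binary trees with $n\ge4$ leaves, in which only the leaves are released and all ranks equal $r$. If $d\le2r(\log_2n-1)$, then two such trees with different reduced trees almost surely give the same rank distances.*

Thus a distance-based method needs the width to grow with the number of models, even to find the shape of the tree.

### 3.2 Results for Ancestor Completion

#### 3.2.1 Recovery above the Threshold

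Computing the hidden models removes this dependence on $n$.

**Theorem 3.1.** *Suppose that $b=2$ and $d>4r$, or $b=3$ and $d\ge3r$, or $b\ge4$ and $d>2r$. For every tree in $\mathfrak T(b,r)$ and every admissible law, ancestor completion almost surely returns the reduced tree and all its weights. It uses $O(n^4d^4)$ arithmetic operations and zero tests, and does not need to know $b$ or $r$.*

For $b\le4$, this is all of (4). For $b\ge5$, condition (4) also includes ranks $r\ge d/2$. In that range even siblings can differ by a full-rank matrix, but recovery is still possible.

**Theorem 3.2.** *If $b\ge4$, $d>r$ and $b(d-r)^2>d^2$, then $\mathfrak T(b,r)$ is recoverable at width $d$.*

The estimator in Theorem 3.2 uses a completion rule on $b$ matrices at a time. We do not claim that this rule is efficient.

#### 3.2.2 Sharpness of the Threshold

**Theorem 3.3.** *If (4) fails, there are two admissible laws on a single tree in $\mathfrak T(b,r)$ with the following properties. The released weights have the same distribution under both, but one entry of a hidden weight matrix of the reduced tree lies in disjoint intervals under the two laws. The tree has all ranks equal to $r$. It is the complete binary tree with four leaves if $b=2$, and the star with $b$ leaves if $b\ge3$.*

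So every estimator fails with probability at least $1/2$ under one of the two laws, even if it is told the tree. Specializing to stars answers the identifiability question for the problem of [HKH24].

**Corollary 1.** *Let $r<d$. A base model can be recovered almost surely from $T$ merged rank-$r$ fine-tunes, under every admissible law, if and only if $T=3$ and $d\ge3r$, or $T\ge4$ and $T>d^2/(d-r)^2$.*

For binary trees, the shape itself is lost at the threshold. Given a rooted binary tree $\tau$ with leaf set $[m]$, form $\mathcal T_\tau$ by attaching two released children to each leaf of $\tau$. All other vertices are hidden, and all ranks equal $r$. For $m\ge4$, these trees have $(2m-5)!!$ different reduced trees.

**Theorem 3.4.** *Let $r$ be even, $d\le4r$ and $m\ge4$. There are admissible laws on all the trees $\mathcal T_\tau$ that give the released weights one common distribution. Hence every estimator, on one of these instances, finds the reduced tree with probability at most $1/(2m-5)!!$.*

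The proof shows more at $d=4r$: almost every list of $m$ sibling pairs is fitted exactly by *every* tree $\mathcal T_\tau$. At $d=4r+1$, the true tree is found in polynomial time.

**Summary.** The class $\mathfrak T(b,r)$ is recoverable at width $d$ if and only if (4) holds, whatever the size or depth of the tree. For $b\ge4$, the condition has the form $b\theta^2>1$ of the Kesten–Stigum bound [KS66], with $\theta=1-r/d$. For $b=2$ and $b=3$, that bound is not sufficient.

## 4 Conclusion

We determined when a LoRA model tree and its unreleased weights can be recovered from the released models. Our algorithm is efficient up to the exact threshold for the general class $b=2$, and also for $b=3$ and $b=4$.

Three questions remain. Our guarantees assume exact weights, and stability under quantization requires a separate analysis. We do not know an efficient algorithm for $b\ge5$ and $d\le2r$. For odd $r$, Theorem 3.3 is sharp, but Theorem 3.4 rules out recovering the shape alone only when $d\le4(r-1)$.

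## Appendix A: Proofs

The *length* $\delta(u,v)$ of the path from $u$ to $v$ is the sum of its edge ranks.

### A.1 Proof of Proposition 1

**Lemma 1.** *Fix edge-disjoint paths of lengths $\ell_1,\ell_2,\dots$. Under an admissible law, the weight difference across the $i$th path is $B_iA_i^\top$ with $B_i,A_i\in\mathbb R^{d\times\ell_i}$, and these factors have a joint density. In particular, $\rho(u,v)=\min\{d,\delta(u,v)\}$ almost surely.*

*Proof.* Concatenate the factors along each path, with a sign on $B_e$ for the direction of travel. Marginals and sign changes preserve the existence of a density. ∎

Now consider the four subtrees rooted at depth two. Leaves in different subtrees are at least $2(\log_2n-1)$ edges apart, so their rank distance is $d$. Exchanging two of these subtrees that have different parents changes the reduced tree and preserves all rank distances. ∎

### A.2 Proof of Theorem 3.1

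The first lemma will show that the quartet rule cannot stop early.

**Lemma 2.** *Let $\ell_1,\dots,\ell_4\le\ell<N/2$. For almost all subspaces $V_1,\dots,V_4\subseteq\mathbb R^N$ of these dimensions, the only subspaces $Y_i\subseteq V_i$ with $Y_1+Y_3=Y_2+Y_4$ are $Y_i=\{0\}$.*

*Proof.* We may assume $V_1\cap V_3=V_2\cap V_4=\{0\}$, so both sums are direct. Fix dimensions $y_i=\dim Y_i$ with $y_1+y_3=y_2+y_4=y>0$. Choose a subspace $Y$ of dimension $y$, then subspaces $Y_i\subseteq Y$, and then subspaces $V_i\supseteq Y_i$. These choices form a manifold of dimension
$$y(N-y)+\sum_iy_i(y-y_i)+\sum_i(\ell_i-y_i)(N-\ell_i).$$
All quadruples $(V_i)$ form a manifold of dimension $\sum_i\ell_i(N-\ell_i)$. Since $\sum_iy_i=2y$ and $\sum_iy_i^2\ge y^2$, the first dimension minus the second is at most
$$y(N-y)+y^2-2y(N-\ell)=y(2\ell-N)<0.$$
So the quadruples that arise form a null set. There are finitely many choices of $(y_i)$. ∎

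**Lemma 3.** *Let $M_i=P+R_i$ for $i=1,2$, let $M_i=Q+R_i$ for $i=3,4$, and let $S=P-Q$. Suppose $R_1,\dots,R_4,S$ are products of factors with $\ell_1,\dots,\ell_4,s$ columns that have a joint density. If $s+2\max_i\ell_i<d$, the quartet rule almost surely outputs $P$.*

*Proof.* Let $U_i=\operatorname{im}R_i$ and $K=\ker S$. Almost surely $\dim K=d-s$, and the sums $U_1+U_2$, $\;U_1+U_3+\operatorname{im}S$ and $U_2+U_4+\operatorname{im}S$ are direct.

We first show that $\hat U_l\subseteq U_l$ throughout. Assume this holds before a step. A solution of (3) satisfies
$$(R_ix-a)+Sx-(R_jx-a')=0.$$
By directness, $R_ix=a$, $Sx=0$ and $R_jx=a'$. Thus $M_ix-a=Px=Qx$, and the vector added to $\hat U_l$ is $R_lx\in U_l$.

At termination, let $Z_l=\{x\in K:R_lx\in\hat U_l\}$. If $x\in Z_1\cap Z_3$, then $(x,R_1x,R_3x)$ solves (3), so $x\in Z_2\cap Z_4$. By symmetry,
$$Z_1\cap Z_3=Z_2\cap Z_4.$$
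Let $Y_l$ and $V_l$ be the orthogonal complements in $K$ of $Z_l$ and of $K\cap\ker R_l$, respectively. Then $Y_l\subseteq V_l$ and $Y_1+Y_3=Y_2+Y_4$.

The space $V_l$ is the orthogonal projection onto $K$ of the row space of $R_l$. Conditionally on the factors of $S$, the $V_l$ therefore have dimensions $\ell_l$ and a joint density. Lemma 2 with $N=d-s$ gives $Y_l=\{0\}$, so $Z_l=K$. As $\dim R_l(K)=\dim V_l=\ell_l$, we obtain $\hat U_l=U_l$.

Finally, $M_1-M_2=R_1-R_2$, so (2) equals $M_1-R_1=P$. ∎

We now prove the theorem. There are finitely many tuples of vertices, so the almost sure statements below hold for all of them at once.

**Every output is a true vertex.** Suppose the pool consists of weights of vertices of the reduced tree. If a rule applies to vertices $u_i$, then $\rho=\delta$ on them by Lemma 1.

Three vertices are joined to their median $p$ by edge-disjoint, possibly empty, paths. The test in the triple rule says that their total length is at most $d$. By Lemma 1, the matrices $R_i=M_i-W_p$ then have independent column spaces $U_i$ and independent row spaces. Hence $\operatorname{im}(M_i-M_j)=U_i\oplus U_j$. As in [BSC+24], the intersections give $\hat U_i=U_i$, so (2) equals $W_p$.

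Four vertices can always be split into two pairs that are joined, by edge-disjoint paths, to the two ends of a middle path. The distance sums of the other two pairings both exceed that of this pairing by twice the middle length. So the equality tested by the quartet rule lets us take the pairs to be $\{u_1,u_2\}$ and $\{u_3,u_4\}$. The five path lengths are then $\ell_1,\dots,\ell_4,s$. By Lemmas 1 and 3, the rule outputs the weights of the median of $u_1,u_2,u_3$.

A median of three vertices is one of them or has degree at least three. It therefore belongs to the reduced tree.

**Every vertex is found.** Suppose some vertex of the reduced tree is missing at termination. Choose such a vertex $p$ of greatest depth. It is hidden, and its children are all in the pool.

If $b\ge4$ and $d>2r$, the quartet rule applies to four of these children with $s=0$ and outputs $W_p$. If $p$ has at least three children and $d\ge3r$, the triple rule outputs $W_p$.

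The remaining case is $b=2$ and $d>4r$, where $p$ has exactly two children $u_1,u_2$. Since $p$ belongs to the reduced tree, it has a parent $g$.

1. If $g$ is in the pool, the triple rule applies to $(u_1,u_2,g)$.
2. Otherwise $g$ is hidden and has another child $q$. If $q$ is in the pool, the triple rule applies to $(u_1,u_2,q)$, because the total length is at most $4r$.
3. Otherwise $q$ is also a deepest missing vertex, so it has two children $u_3,u_4$ in the pool. The quartet rule applies to $(u_1,\dots,u_4)$ with $\ell_i\le r$ and $s\le2r$.

In each case all distances are at most $4r<d$ and the output is $W_p$, a contradiction.

**Edges and running time.** Every edge of the reduced tree has length less than $d$. By Lemma 1, the rank distance of a nonadjacent pair strictly exceeds that of every edge on the path between them. So the reduced tree is the unique minimum spanning tree.

The pool has fewer than $2n$ members, and each tuple needs to be processed once. The quartet rule takes $O(d)$ steps, since every step but the last increases $\sum_l\dim\hat U_l$. Each step costs $O(d^3)$ operations. ∎

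### A.3 Proof of Theorem 3.2

Put $k=d-r$. The assumptions give $bk^2>d^2$, and hence $bk>2d$. In this section we work over $\mathbb C$, with $\perp$ taken for the bilinear pairing. Real factors with a density are almost surely generic as complex factors.

**Lemma 4.** *For generic $k$-dimensional subspaces $E_i,F_i\subseteq\mathbb C^d$, $i\in[b]$, there are matrices $Y_i\in E_i\otimes F_i$, each of rank $k$, with $\sum_iY_i=0$.*

*Proof.* Consider the linear system $\sum_iY_i=0$ with $Y_i\in E_i\otimes F_i$. Over the open set of $(E,F)$ where its solution space has minimal dimension, the triples $(E,F,Y)$ form a vector bundle $\Omega$. It is irreducible, and
$$\dim\Omega\ge2bk(d-k)+bk^2-d^2.\tag{5}$$
It is invariant under permuting the indices and under transposition. Hence there are integers $j,p$ such that, on a dense open subset, every $Y_i$ has rank $j$, and both $\sum_i\operatorname{im}Y_i$ and $\sum_i\operatorname{im}Y_i^\top$ have dimension $p$. We must show $j=k$.

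We count the points of this subset in the opposite order. The two spans contribute $2p(d-p)$ dimensions. Given them, the $Y_i$ are $p\times p$ matrices of rank $j$ whose columns together span $\mathbb C^p$. On such tuples the sum map is a submersion, because the tangent space at $Y_i$ contains $\operatorname{im}Y_i\otimes\mathbb C^p$. Its zero set therefore has dimension $bj(2p-j)-p^2$. Last, the choices of $E_i\supseteq\operatorname{im}Y_i$ and $F_i\supseteq\operatorname{im}Y_i^\top$ contribute $2b(k-j)(d-k)$.

The total is an upper bound on $\dim\Omega$. Subtracting it from the right side of (5) gives
$$\Delta:=b(k-j)^2+(d-p)(2bj-d-3p)\le0.$$

Let $\alpha=1-j/k$ and $\beta=1-p/d$. Since $bk>2d$, we have $bj\ge2d(1-\alpha)$. Factoring each $Y_i$ writes $\sum_iY_i=0$ as $GH^\top=0$, where $G$ and $H$ have $bj$ columns and rank $p$. So also $bj\ge2p=2d(1-\beta)$. If $\alpha>0$, these bounds and $bk^2>d^2$ give
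$$\Delta/d^2>\alpha^2+3\beta^2-4\beta\min\{\alpha,\beta\}.$$
The right side equals $\alpha^2-\beta^2$ when $\beta\le\alpha$, and $(\beta-\alpha)(3\beta-\alpha)$ otherwise. It is nonnegative in both cases, which contradicts $\Delta\le0$. Thus $j=k$. ∎

**The completion rule.** A *marked tree* $\sigma$ is a tree with edge ranks in $[r]$ and $b$ distinct marked vertices $u_1,\dots,u_b$ that include all its leaves. Let $\Phi_\sigma$ be the polynomial map from the factors and the weights of one base vertex to the $b$ marked weights. Let $X_\sigma$ be the Zariski closure of its image. This variety is irreducible, and is invariant under adding the same matrix to all $b$ coordinates. All conditions below share this invariance, so the law of the root plays no role.

Any $b$ vertices of the true tree span a marked tree $\sigma$. There are countably many marked trees, so almost surely the tuple $M$ of their weights lies in $X_{\sigma'}$ only when $X_\sigma\subseteq X_{\sigma'}$. Thus $M$ determines $X=X_\sigma$, as the smallest of these varieties that contains it.

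At a smooth point $M\in X$, let $N_M$ be the annihilator of the tangent space. Its elements are tuples $Y=(Y_1,\dots,Y_b)$. Define
$$\bar U_i=\bigcap_{Y\in N_M}\ker Y_i^\top,\qquad\bar V_i=\bigcap_{Y\in N_M}\ker Y_i,\qquad L_i=\bar U_i\otimes\bar V_i.$$
Call $M$ *centered* if

- (a) $\bigcap_{i\in I}L_i=\{0\}$ whenever $|I|\ge b/2$, and
- (b) some matrix $C$ satisfies $M_i-C\in L_i$ for all $i$.

By (a), the *center* $C$ is unique. Call $X$ *centered* if it has a nonempty Zariski-open subset of centered points. The rule takes $b$ pool members and adds their center whenever their variety $X$ is centered.

Write $U_e=\operatorname{im}B_e$ and $V_e=\operatorname{im}A_e$. The image of the differential of $\Phi_\sigma$ is spanned by the constant tuples and, for each edge $e$, the tuples that equal a common matrix in $U_e\otimes\mathbb C^d+\mathbb C^d\otimes V_e$ on one side of $e$ and vanish on the other. At generic parameters, this image is the tangent space of $X_\sigma$, by generic smoothness.

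**Lemma 5.** *If $X_\sigma$ is centered, then for generic parameters the center of $M$ is the weight matrix of a vertex of $\sigma$.*

*Proof.* Fix an edge $e$ that splits the marks into sets $I$ and $J$, with $|I|\le|J|$. Replace $B_e$ by $B_e(\mathrm{Id}+G)$ for a small matrix $G$. This moves the weights on one side of $e$ by $\pm B_eGA_e^\top$, and leaves the image of the differential unchanged.

The new point is still smooth and centered. Its tangent space has dimension $\dim X_\sigma$ and contains that image, so it equals the old tangent space. The spaces $L_i$ are therefore unchanged. Subtracting (b) at the two points gives
$$B_eGA_e^\top\in\bigcap_{i\in I}L_i+\bigcap_{i\in J}L_i.$$
The second intersection is zero by (a). Taking $G$ to be a multiple of the identity shows that $B_eA_e^\top\in L_i$ for all $i\in I$. As this matrix is nonzero, (a) also gives $|I|<b/2$.

Direct every edge toward the side with more marks, and let $w$ be a sink. Every branch at $w$ has fewer than $b/2$ marks. So $u_i$ lies on the smaller side of each edge on the path from $w$ to $u_i$. Summing along this path gives $M_i-W_w\in L_i$ for all $i$, so the center is $W_w$. ∎

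**Lemma 6.** *If $\sigma$ is a star with $b$ marked leaves, then $X_\sigma$ is centered, and for generic parameters the center is the weight matrix of the hub.*

*Proof.* Let $U_i,V_i$ be the column and row spaces of the $i$th update. The description of the tangent space gives
$$N_M=\Big\{Y:\ \sum_iY_i=0,\ \ Y_i\in U_i^\perp\otimes V_i^\perp\Big\}.$$
The spaces $U_i^\perp,V_i^\perp$ are generic and have dimension at least $k$. So Lemma 4 applies to generic $k$-dimensional subspaces $E_i\subseteq U_i^\perp$ and $F_i\subseteq V_i^\perp$. It gives $Y\in N_M$ with $\operatorname{im}Y_i=E_i$ and $\operatorname{im}Y_i^\top=F_i$.

As these subspaces vary, they span $U_i^\perp$ and $V_i^\perp$. Hence $\bar U_i=U_i$ and $\bar V_i=V_i$, and the hub satisfies (b). Condition (a) holds because generic subspaces whose codimensions sum to at least $bk/2>d$ intersect trivially. By Chevalley's theorem, the image of these generic parameters contains a nonempty open subset of $X_\sigma$. ∎

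By Lemma 5, the rule adds only true vertices. A deepest missing vertex has $b$ children in the pool, so by Lemma 6 it is added. The edges are then recovered as in Section A.2. ∎

### A.4 Proof of Theorem 3.3

We use the following lemma to turn ambiguous parameters into indistinguishable laws.

**Lemma 7.** *Let $\Phi_1,\dots,\Phi_N$ be smooth maps from open subsets of Euclidean spaces into one manifold. Suppose each $\Phi_j$ is a submersion at a point $\theta_j$, and the values $\Phi_j(\theta_j)$ agree. Then there are laws with densities, supported in arbitrarily small neighborhoods of the $\theta_j$, whose images under the $\Phi_j$ agree.*

*Proof.* Fix a chart at the common value. In suitable coordinates near $\theta_j$, the map $\Phi_j$ is $(y,z)\mapsto y$. Take the product of one common density in $y$ and any density in $z$, both with small support. ∎

We apply Lemma 7 to the map $\Phi$ from root weights and factors to released weights. It suffices to find two submersion points with the same released weights and different weights at a hidden vertex of the reduced tree.

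It also suffices to treat the largest $d$ at which (4) fails. Indeed, we can permute rows and columns so that the differing entry is in position $(1,1)$. Restricting all weights to a top-left block then gives admissible laws at every smaller width.

**Case 1: $b=3$ and $d=3r-1$, or $b\ge4$, $d\ge r$ and $b(d-r)^2<d^2$.** Take a star with generic updates $R_i$. We claim that there is a nonzero $Z\in\bigcap_i\operatorname{Tan}(R_i)$.

For $b\ge4$, this holds because each tangent space has codimension $(d-r)^2$. For $b=3$, the three column spaces are dependent but intersect pairwise in zero. So they contain nonzero vectors with $u_1+u_2+u_3=0$. Likewise, the row spaces contain nonzero vectors with $v_1+v_2+v_3=0$. Then
$$Z=u_1v_2^\top-u_2v_1^\top=u_2v_3^\top-u_3v_2^\top$$
is nonzero and lies in all three tangent spaces.

Moving the hub in direction $Z$ and each update in direction $-Z$ gives a kernel vector of the differential of $\Phi$. Near a generic point, $\Phi$ has constant rank, so it is locally a submersion onto a manifold. The hub weights are not constant on its fiber. Two points of that fiber give the required pair.

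**Case 2: $b\ge4$ and $bk^2=d^2$, where $k=d-r>0$.** Then $b=q^2$ and $d=qk$ for an integer $q\ge2$. For generic $q\times q$ matrices $g_i$, set
$$M_i=\big(g_i\operatorname{diag}(0,1,\dots,q-1)g_i^{-1}\big)\otimes I_k,\qquad i\in[b].\tag{6}$$
For each $\lambda\in\{0,1\}$, the matrix $M_i-\lambda I$ has rank $r$. The annihilator of its tangent space is $\{\Pi_{i,\lambda}^\top\otimes Z:Z\in\mathbb R^{k\times k}\}$, where $\Pi_{i,\lambda}$ is the corresponding rank-one spectral projector of the first factor in (6).

Rank-one projectors span $\mathbb R^{q\times q}$. So for generic $g_i$, the $q^2$ projectors $\Pi_{i,\lambda}$ form a basis, for both values of $\lambda$. The direct sum of the annihilators is then $\mathbb R^{d\times d}$, and hence
$$\bigcap_i\operatorname{Tan}(M_i-\lambda I)=\{0\}.\tag{7}$$
A tuple that annihilates the image of the differential of $\Phi$ has its entries in these annihilators and sums to zero, so it vanishes. Thus $\Phi$ is a submersion both at hub $0$ and at hub $I$, with the same leaves.

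**Case 3: $b=2$ and $d=4r$.** Let $\mathcal C$ be the manifold of pairs of matrices whose difference has rank $2r$. Its dimension is $28r^2$. Let $\mathcal J$ consist of the tuples $(P,Q,M_1,\dots,M_4)$ such that

- the pairs $(P,Q)$, $(M_1,M_2)$ and $(M_3,M_4)$ lie in $\mathcal C$, and
- the matrices $M_1-P$, $M_2-P$, $M_3-Q$ and $M_4-Q$ have rank $r$.

Then $\mathcal J$ is an open subset of the product of $\mathcal C$ with four copies of the manifold of rank-$r$ matrices. So $\dim\mathcal J=56r^2=\dim\mathcal C^2$. Let $\pi:\mathcal J\to\mathcal C^2$ forget $(P,Q)$.

Take matrices $M_1^0,\dots,M_4^0$ of width $2r$ from (6), with $q=2$ and $k=r$. For each $\lambda\in\{0,1\}$, the column spaces of the $M_i^0-\lambda I$ are pairwise complementary, and so are the row spaces. Using blocks of size $2r$, put
$$P=\operatorname{diag}(\lambda I,0),\qquad Q=\operatorname{diag}(\lambda I,I),\qquad M_i=\begin{cases}\operatorname{diag}(M_i^0,0),&i=1,2,\\ \operatorname{diag}(M_i^0,I),&i=3,4.\end{cases}$$
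The two values of $\lambda$ give two points of $\mathcal J$ with the same image under $\pi$.

We check that the differential of $\pi$ is injective at both. Let $(\dot P,\dot Q)$ be a kernel vector. Then $\dot P\in\operatorname{Tan}(M_i-P)$ for $i=1,2$. So $\dot P$ maps the last $2r$ coordinate vectors into $\operatorname{im}(M_1-P)\cap\operatorname{im}(M_2-P)=\{0\}$. The same holds for its transpose. Hence $\dot P$ is supported on the top-left block, and likewise so is $\dot Q$.

Every element of $\operatorname{Tan}(P-Q)$ has zero top-left block, so $\dot P=\dot Q$. Their common block lies in all four spaces in (7), and therefore vanishes.

Thus $\pi$ is a local diffeomorphism at both points. Splitting $P-Q$ into two rank-$r$ updates supplies a root. The map from root weights and factors to $\mathcal J$ is a submersion there, because the factors of $P-Q$ and of the four leaf updates have full column rank. Hence $\Phi$ is a submersion into $\mathcal C^2$ at two points with the same leaves and different $P$. ∎

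### A.5 Proof of Theorem 3.4

By restriction to a top-left block, it suffices to take $d=4r$. We keep $\mathcal C$, $\mathcal J$ and $\pi$ from Case 3. The main step is that almost any two sibling pairs can be given parents that are themselves siblings.

Call a quadruple of linear maps $\varphi_i:\mathbb R^{4r}\to\mathbb R^{2r}$ *good* if there is a $2r$-dimensional subspace $Z$ on which each $\varphi_i$ has rank $r$, and on which $\varphi_1+\varphi_2$ and $\varphi_3+\varphi_4$ are injective.

**Lemma 8.** *If $r$ is even, almost every quadruple is good.*

*Proof.* For almost every quadruple, the kernels $H_i$ have dimension $2r$ and are pairwise complementary. In suitable coordinates they are
$$H_1=\{(z,0)\},\quad H_2=\{(0,z)\},\quad H_3=\{(z,z)\},\quad H_4=\{(z,\Gamma z)\}$$
for a real $2r\times2r$ matrix $\Gamma$.

Every real operator on a space of dimension at least two has an invariant plane. By induction on quotients, $\Gamma$ has an invariant subspace $Y$ of the even dimension $r$. The space $Z=Y\oplus Y$ meets each $H_i$ in dimension $r$, so each $\varphi_i$ has rank $r$ on $Z$.

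Replace $\varphi_i$ by $g_i\varphi_i$ for invertible $g_i$, which changes no kernel. Since $Z=(Z\cap H_1)\oplus(Z\cap H_2)$,
$$(g_1\varphi_1+g_2\varphi_2)(Z)=g_1\varphi_1(Z)+g_2\varphi_2(Z).$$
This is all of $\mathbb R^{2r}$ for almost all $g_1,g_2$. The same argument applies to indices $3$ and $4$. The good set is semialgebraic, hence measurable, so Fubini's theorem completes the proof. ∎

**Lemma 9.** *If $r$ is even, $\pi(\mathcal J)$ has full measure in $\mathcal C^2$.*

*Proof.* At almost every point of $\mathcal C^2$, the differences $M_1-M_2$ and $M_3-M_4$ have complementary column spaces and complementary row spaces. Fix such differences. After multiplying on both sides by invertible matrices, they are $\operatorname{diag}(I,0)$ and $\operatorname{diag}(0,I)$. It remains to treat almost every $F=M_2-M_4$.

Write $x=(x',x'')$ in halves, and define
$$\varphi_1x=-(Fx)',\quad\varphi_2x=x'+(Fx)',\quad\varphi_3x=(Fx)'',\quad\varphi_4x=x''-(Fx)''.$$
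For invertible $G$, the map $(F,G)\mapsto(\varphi_iG)_i$ is a diffeomorphism onto the open set of quadruples $(\psi_i)$ for which $x\mapsto((\psi_1+\psi_2)x,(\psi_3+\psi_4)x)$ is invertible. Goodness does not depend on $G$. So by Lemma 8, $(\varphi_i)$ is good for almost every $F$.

Let $Z$ be the corresponding subspace. The maps $x\mapsto x'$ and $x\mapsto x''$ are isomorphisms from $Z$ to $\mathbb R^{2r}$. Define $\Pi'$ and $\Pi''$ by $\Pi'x'=\varphi_1x$ and $\Pi''x''=\varphi_3x$ for $x\in Z$. Then $\Pi'$, $I-\Pi'$, $\Pi''$ and $I-\Pi''$ all have rank $r$. Put
$$P=M_2+\operatorname{diag}(\Pi',0),\qquad Q=M_4+\operatorname{diag}(0,\Pi'').$$
The four leaf updates have rank $r$. For $x\in Z$,
$$(P-Q)x=Fx+(\varphi_1x,-\varphi_3x)=0,$$
so $\operatorname{rank}(P-Q)\le2r$. Equality holds for almost every $F$, because $P-Q$ and $F$ have the same top-right block. Thus $(P,Q,M_1,\dots,M_4)\in\mathcal J$. ∎

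Let $\Phi_\tau$ map the parameters of $\mathcal T_\tau$ to its $m$ released pairs. Restrict it to the open set where all these pairs lie in $\mathcal C$. We show by induction on $m$ that its image has full measure in $\mathcal C^m$.

For $m=1$, split the difference of rank $2r$ into two updates of rank $r$. For $m\ge2$, the tree $\tau$ has two sibling leaves, say $1$ and $2$. Deleting them gives a tree $\tau'$ with $m-1$ leaves. Take $(\xi,c_3,\dots,c_m)\in\mathcal J\times\mathcal C^{m-2}$, and let $(P,Q)$ be the parent pair of $\xi$. If $((P,Q),c_3,\dots,c_m)$ is in the image of $\Phi_{\tau'}$, then $(\pi(\xi),c_3,\dots,c_m)$ is in the image of $\Phi_\tau$.

By induction and the product structure of $\mathcal J$, this hypothesis fails only on a null set. A smooth map between manifolds of equal dimension sends null sets to null sets. Together with Lemma 9, this completes the induction.

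By Sard's theorem, almost every $c\in\mathcal C^m$ is therefore a regular value attained by all of the finitely many maps $\Phi_\tau$. Lemma 7 at such a point gives admissible laws with one common distribution of released weights. Under that distribution, the probabilities with which an estimator outputs the $(2m-5)!!$ reduced trees sum to at most one. ∎
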